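\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand\rank{\mathop{\rm rank}\nolimits}
\newcommand\range{\mathop{\rm Range}\nolimits}
\newcommand\Tr{\mathop{\rm Tr}\nolimits}
\newcommand\R{{\bf R}}
\newcommand\e{{\bf e}}
\newcommand\one{{\bf 1}}
\newcommand\problem[1]{\par\vspace{0.1in}\underline{\bf #1:} }
\title{On the undecidability of nonnegative factorization of Kronecker powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The nonnegative rank of a single matrix is NP-hard to compute, but it is
computable. For a source that is sampled many times, the relevant quantity is
the nonnegative rank of the Kronecker powers of its matrix. We prove that,
given a nonnegative integer matrix, no algorithm can decide (1) whether
nonnegative rank is multiplicative on its Kronecker powers; (2) whether its
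asymptotic nonnegative rank is less than a given integer; or (3) whether some
Kronecker power has an exact NMF in the sense of Vavasis, that is, has
nonnegative rank equal to its rank. The first two results hold already for
square matrices of corank one.
\end{abstract}

\section{Nonnegative factorization of Kronecker powers}

The nonnegative rank $\rank_+(A)$ of a nonnegative matrix $A$ is the least
number of nonnegative real rank-one matrices with sum $A$. Vavasis
\cite{Vavasis} gave the name EXACT NMF to the question whether
$\rank_+(A)=\rank(A)$ and proved it NP-hard. Cohen and Rothblum \cite{CR} had
shown that the nonnegative rank of a rational matrix is computable. Moitra
\cite{Moitra} later gave a much faster algorithm, and Shitov \cite{Shitov}
proved that deciding $\rank_+(A)\le s$ is complete for the existential theory
of the reals.

If $A$ is the joint distribution of two random variables, then $\rank_+(A)$ is
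the least number of values of a hidden variable that makes them conditionally
independent. For $n$ independent samples, $A$ is replaced by its Kronecker
power $A^{\otimes n}$, and
\begin{equation}
\rank(A)^n\le\rank_+(A^{\otimes n})\le\rank_+(A)^n.
\label{eq:range}
\end{equation}
The cost per sample is measured by the {\em asymptotic nonnegative rank}
$$\widetilde R(A)=\lim_{n\to\infty}\rank_+(A^{\otimes n})^{1/n}
=\inf_{n\ge1}\rank_+(A^{\otimes n})^{1/n}.$$
Vandaele et al.\ \cite{VGGT} refuted the conjecture that nonnegative rank is
multiplicative by finding a matrix with $\rank_+(A)=4$ and
$\rank_+(A\otimes A)\le12$. Chee, Le and Ta \cite{CLT} gave a dual
characterization of $\widetilde R$ using Strassen's asymptotic spectra, which
does not supply an algorithm. If a vanishing statistical error is allowed, the
rate in bits is Wyner's common information, the value of a finite-dimensional
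optimization problem \cite{Wyner,BJLP}. One might hope for a similar answer in
the exact case.

We show that equality at either end of (\ref{eq:range}) leads to an
undecidable problem. The two problems are as follows. With $n$ fixed to 1, each
of them is a case of EXACT NMF.

\problem{POWER SAVING} Given a nonnegative integer $r\times r$ matrix $A$ of
rank $r-1$, is there an $n\ge1$ such that $\rank_+(A^{\otimes n})<r^n$?
Equivalently, is $\widetilde R(A)<r$?

\problem{POWER EXACT NMF} Given a nonnegative integer matrix $A$, is there an
$n\ge1$ such that $\rank_+(A^{\otimes n})=\rank(A)^n$?

\vspace{0.1in}
The reason for the undecidability of POWER SAVING is topological. The support
of a matrix defines a two-dimensional complex, and every nonnegative
factorization lifts to its universal cover. This gives a lower bound that is
stable under Kronecker products (Section~\ref{sec:lower}). In
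Section~\ref{sec:saving} we attach a matrix to a loop in the complex. If the
loop has infinite order, the lower bound excludes any saving. If the loop is
contractible, a contraction can be turned into a saving in a high power.

For POWER EXACT NMF we start from Vavasis's formulation of EXACT NMF as the
search for a change of basis. The zeros of $A$ impose algebraic conditions on
that basis, and in a Kronecker product the unknowns in these conditions become
matrices of unbounded order. Section~\ref{sec:basis} encodes a group
presentation in such conditions, and Section~\ref{sec:exact} restores
nonnegativity without adding any terms. Section~\ref{sec:cons} draws
consequences and states what remains open.

Several ingredients come from other subjects. The lower bound is similar in
form to Razborov's rank bound \cite{Razborov}, and its trace argument is the
standard one for von Neumann dimension \cite{Lueck}. The passage from limits of
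decompositions to exact decompositions of powers is due to Bini \cite{Bini}. It
was used in \cite{CJZ} to show that tensor rank is not multiplicative, and we
use the linear-span version from \cite{CHNVZ}. Group presentations have been
encoded in linear algebra of unbounded dimension by Slofstra \cite{Slofstra}
and by K\"uhne and Yashfe \cite{KY}. We know of no earlier undecidability
result for the nonnegative rank of Kronecker powers.

Throughout, $\e_i$ is a unit coordinate vector, $\one$ is the vector of all
1's, and $\one_S$ is the indicator vector of a set $S$. Unmarked norms are
Euclidean or spectral. We identify matrices that differ by permutations of rows
and columns. Both $\rank$ and $\rank_+$ are additive over direct sums.

\section{A multiplicative lower bound}
\label{sec:lower}

Let $A$ be a nonnegative matrix with $r$ columns and let $G$ be a countable
group. A {\em flat labeling} assigns $g(x,y)\in G$ to each nonzero entry
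$A_{xy}$ in such a way that
\begin{equation}
g(x,y)=g(x,y')\,g(x',y')^{-1}g(x',y)
\label{eq:flat}
\end{equation}
whenever all four entries are nonzero. Let $A^g$ be the matrix over the group
ring $\R[G]$ with entries $A_{xy}\,g(x,y)$, and with zeros where $A$ has zeros.
Matrices over $\R[G]$ act as bounded operators on tuples of elements of
$\ell^2(G)$ by left translation.

\begin{lemma}
If $A^g$ is injective on $\ell^2(G)^r$ for some flat labeling $g$, then
$\rank_+(A^{\otimes n})=r^n$ for every $n\ge1$.
\label{lem:lower}
\end{lemma}

\begin{proof}
The coordinatewise labeling of $A^{\otimes n}$ by $G^n$ is flat, and its
operator is the $n$th tensor power of $A^g$. This operator is injective, since
tensor products of operators with dense range have dense range and we may apply
this to the adjoint. It therefore suffices to treat $n=1$.

Let $A=\sum_{t=1}^su_tv_t^T$ with $u_t,v_t$ nonnegative and nonzero. Choose
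$x_t$ in the support of $u_t$ and $y_t$ in the support of $v_t$. Since $A$ is
positive on the product of these supports, we may define
$$U_{xt}=u_t(x)\,g(x,y_t)\,g(x_t,y_t)^{-1},\qquad V_{ty}=v_t(y)\,g(x_t,y),$$
where an entry is zero if its scalar coefficient is zero. By (\ref{eq:flat}),
$A^g=UV$, so $V$ is injective. Rescale $V$ so that $\|V\|\le1$.

For a square matrix $Z$ over $\R[G]$, let $\Tr Z$ be the sum of the
coefficients of the identity element in the diagonal entries. Then
$\Tr(YZ)=\Tr(ZY)$, also for rectangular factors. Moreover
$\Tr Z=\sum_i\langle Z\delta_i,\delta_i\rangle$, where $\delta_i$ is the unit
vector at the identity in the $i$th copy of $\ell^2(G)$. Hence for every $p$,
$$\Tr\bigl(I_r-(I_r-V^*V)^p\bigr)=\Tr\bigl(I_s-(I_s-VV^*)^p\bigr)\le s.$$
Since $V$ is injective, $(I_r-V^*V)^p$ tends strongly to zero by the spectral
theorem. The left side thus tends to $r$, so $s\ge r$. The opposite bound
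$\rank_+(A)\le r$ is trivial.
\end{proof}

\section{POWER SAVING is undecidable}
\label{sec:saving}

Fix a finite connected bipartite graph $\Omega$ with sides $X$ and $Y$. Attach
a disk to every 4-cycle, and let $G$ be the fundamental group of the resulting
complex.

A {\em typed matrix} is a real matrix in which every row has a type in $X$,
every column has a type in $Y$, and an entry is zero unless its two types are
adjacent. Negative entries are allowed. A {\em unit} is a nonzero typed
$1\times1$ matrix. For a typed matrix $N$, let $\rho(N)$ be the least $s$ such
that $N$ is a limit of sums of $s$ typed matrices of rank at most one, all with
the row and column types of $N$.

The following properties are immediate. The number $\rho(N)$ is at most the
number of columns, and it is subadditive under sums and direct sums. It does
not increase if we append zero rows or columns, or take linear combinations of
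rows of equal type or of columns of equal type. A bound $\rho\le s$ passes to
limits.

To a closed walk $w=(x_1,y_1,\ldots,x_\ell,y_\ell)$ in $\Omega$ we associate
the $\ell\times\ell$ typed matrix
$$C_w=\sum_{i=1}^\ell(\e_i-\e_{i+1})\,\e_i^T\qquad(\e_{\ell+1}=\e_1),$$
whose $i$th row has type $x_i$ and whose $i$th column has type $y_i$. Thus each
step from $X$ to $Y$ contributes $+1$, and each step back contributes $-1$. The
rank of $C_w$ is $\ell-1$. Call $w$ {\em cheap} if there is a direct sum $Z$ of
units, possibly empty, such that $\rho(C_w\oplus Z)$ is less than the order of
$C_w\oplus Z$.

We need two lemmas. The first produces a saving with signs and limits, and the
second removes the signs.

\begin{lemma}
Every contractible closed walk is cheap.
\label{lem:cheap}
\end{lemma}

\begin{proof}
A {\em move} replaces one step of a walk by a walk of length three with the
same endpoints. We show first that if $w'$ arises from $w$ by a move, then $w$
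is cheap if and only if $w'$ is cheap.

Let $i,j$ be the row and column of the replaced step, and let $i',j'$ be the
new row and column. Then
\begin{equation}
C_{w'}=(C_w\oplus0)-\sigma uv^T,\qquad u=\e_i-\e_{i'},\quad v=\e_j-\e_{j'},
\label{eq:move}
\end{equation}
where $\sigma=\pm1$ according to the direction of the step. The matrix $uv^T$
is typed. Hence $\rho(C_{w'}\oplus Z)\le\rho(C_w\oplus Z)+1$. The order has
also grown by one, so if $w$ is cheap then so is $w'$.

For the converse, append to $C_{w'}$ a zero row $i''$ of the type of $i'$ and a
zero column $j''$ of the type of $j'$. Then add the typed rank-one matrix
$\sigma(u+\epsilon\e_{i''})(v+\epsilon\e_{j''})^T$. By (\ref{eq:move}), the
result is
$$(C_w\oplus0\oplus0)+\sigma\epsilon\,(u\e_{j''}^T+\e_{i''}v^T)
+\sigma\epsilon^2\e_{i''}\e_{j''}^T.$$
The only nonzero entry of row $i'$ is $-\sigma\epsilon$, in column $j''$. The
only nonzero entry of column $j'$ is $-\sigma\epsilon$, in row $i''$. Divide
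row $i'$ and column $j'$ by $-\sigma\epsilon$ and let $\epsilon\to0$. The limit
is $C_w\oplus Z'$, where $Z'$ consists of two units. Therefore
$\rho(C_w\oplus Z'\oplus Z)\le\rho(C_{w'}\oplus Z)+1$. Again the order has
grown by one, so if $w'$ is cheap then so is $w$.

Homotopy of based closed walks is generated by inserting and deleting backtracks
$a\to b\to a$ and circuits $a\to b\to c\to d\to a$. In a nonempty walk,
inserting a backtrack is a move on a neighboring step. A circuit is inserted by
first inserting $a\to d\to a$ and then applying a move to $a\to d$. We keep all
walks nonempty by appending one fixed backtrack at the outset. Thus a
contractible walk is connected by moves and their inverses to a walk of length
two. That walk is cheap, because its matrix is the $1\times1$ zero matrix.
\end{proof}

\begin{lemma}
Let $P$ be a nonnegative matrix with $N$ columns. Suppose that
$P\otimes I_D=\sum_{t=1}^su_tv_t^T$, where the real vectors $u_t$ and $v_t$
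vanish outside $X_t\times\{1,\ldots,D\}$ and $Y_t\times\{1,\ldots,D\}$
respectively, and $P$ is positive on $X_t\times Y_t$. Then there is a
$\theta_0>0$ such that
$$\rank_+\Bigl(P\otimes\Bigl(f_0h_0^T+\theta\sum_{l=1}^Df_lh_l^T\Bigr)\Bigr)
\le N+2s$$
for all $0\le\theta\le\theta_0$ and all vectors, of any length, that satisfy
$0\le f_l\le f_0$ and $0\le h_l\le h_0$.
\label{lem:signs}
\end{lemma}

\begin{proof}
Let $c$ bound the 1-norms of all $u_t$ and $v_t$. Put
$$\hat u_t=(I\otimes[f_1,\ldots,f_D])u_t,\qquad
\hat v_t=(I\otimes[h_1,\ldots,h_D])v_t,$$
and let $a_t=c\one_{X_t}\otimes f_0$ and $b_t=c\one_{Y_t}\otimes h_0$. Then
$|\hat u_t|\le a_t$ and $|\hat v_t|\le b_t$ entrywise. The matrix in the
statement equals
$$\Bigl(P-\theta c^2\sum_t\one_{X_t}\one_{Y_t}^T\Bigr)\otimes f_0h_0^T
+\frac\theta2\sum_t\sum_{\sigma=\pm1}
(a_t+\sigma\hat u_t)(b_t+\sigma\hat v_t)^T.$$
The double sum has $2s$ nonnegative terms. The matrix in the first parentheses
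is nonnegative for small $\theta$, independently of the $f_l$ and $h_l$, and it
has $N$ columns.
\end{proof}

\begin{theorem}
From a closed walk $w$ in $\Omega$ one can compute an instance of POWER SAVING
that is a yes-instance if $w$ is contractible and a no-instance if $w$ has
infinite order in $G$. Consequently, POWER SAVING is undecidable.
\label{thm:saving}
\end{theorem}

\begin{proof}
By appending a backtrack we may assume that $\ell$ is even. Let $M$ be the
direct sum of $C_w$, one unit of value 1 for every edge of $\Omega$, and one
further unit of value 8 for one chosen edge. If $r$ is the order of $M$, then
$\rank(M)=r-1$. Negating the odd-numbered rows and columns of $C_w$ turns $M$
into its entrywise absolute value $|M|$.

Let $T$ have entries 2 on the diagonal, 1 for distinct rows of $M$ of equal
type, and 0 elsewhere. Define $T'$ in the same way for the columns. Both are
nonsingular. The instance is
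$$A=T\,|M|\,T'.$$
It has rank $r-1$, and an entry is positive exactly when its two types are
adjacent.

Suppose first that $w$ has infinite order. Fix a path from a base node to each
node of $\Omega$. For an edge $xy$ with $x\in X$, let $g(x,y)\in G$ be the loop
that follows the path to $x$, crosses the edge, and returns from $y$. Label
each entry by the element belonging to its two types. The labeling is flat
because all 4-cycles are filled.

The matrix $A^g$ is obtained from $M^g$ by multiplying on both sides by
nonsingular real matrices, since $T$ and $T'$ respect types. The labeled units
are invertible. If $(\xi_1,\ldots,\xi_\ell)$ lies in the kernel of $C_w^g$,
then
$$\xi_i=g(x_{i+1},y_i)^{-1}g(x_{i+1},y_{i+1})\,\xi_{i+1}$$
for all $i$ modulo $\ell$. Hence $\xi_1$ is invariant under a conjugate of the
class of $w$. All orbits of that element on $G$ are infinite, so the
square-summable function $\xi_1$ is zero, and then so are all $\xi_i$. By
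Lemma~\ref{lem:lower}, $A$ is a no-instance.

Suppose now that $w$ is contractible, and take $Z$ from Lemma~\ref{lem:cheap}.
For large $m$, the direct sum of $m$ copies of $M$ contains $C_w\oplus Z$ as a
direct summand, up to scaling of the units. Bounding $\rho$ of the remaining
summand by its order, and then changing signs and applying $T$ and $T'$, we
obtain
$$\rho(A\otimes I_m)\le rm-1.$$

Next we remove the limit. Consider the linear span of the matrices
$S^{\otimes q}$, where $S$ runs over all sums of $rm-1$ typed matrices of rank
at most one, with the types of $A\otimes I_m$. This span is closed, so it
contains $(A\otimes I_m)^{\otimes q}$. It consists of symmetric tensors, so its
dimension is at most $(q+1)^{r^2m^2}$. Hence
$(A\otimes I_m)^{\otimes q}$ is a sum of
$$s\le(q+1)^{r^2m^2}(rm-1)^q$$
Kronecker products of typed rank-one matrices. Fix $q$ so large that
$2s<(rm)^q$. Since $A$ is positive wherever the types are adjacent, the
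hypothesis of Lemma~\ref{lem:signs} holds with $P=A^{\otimes q}$, $N=r^q$ and
$D=m^q$. Note that $2s<ND$.

It remains to find $D$ very small terms to which that lemma can be applied. The
factorization $A=(T|M|)\,T'$ writes $A$ as a sum of $r$ nonnegative rank-one
matrices. The two units on the chosen edge contribute $8ab^T$ and $a'b'^T$.
Here $a,a'$ have the same support, as do $b,b'$, and all their nonzero entries
are 1 or 2. Put $f=2a$, $h=4b$, $f'=a'$ and $h'=2b'$. The two terms are then
$fh^T$ and $\frac12f'h'^T$, with $0\le f'\le f$ and $0\le h'\le h$.

Choose $n\ge D$ with $2^{1-n}\le\theta_0$ and $n\ge2$, and expand
$A^{\otimes n}$ into $r^n$ terms. Set aside the term $(fh^T)^{\otimes n}$,
together with $D$ of the terms that have one factor $fh^T$ and $n-1$ factors
$\frac12f'h'^T$. Lemma~\ref{lem:signs} applies to these $D+1$ terms with
$\theta=2^{1-n}$. The Kronecker product of $P$ with any other term has
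nonnegative rank at most $N$. Therefore
$$\rank_+(A^{\otimes(q+n)})\le N+2s+N(r^n-D-1)<r^{q+n},$$
and $A$ is a yes-instance.

Finally, by the Novikov--Boone theorem \cite[Ch.~12]{Rotman}, there is a
finitely presented group $G_0$ with undecidable word problem. Let $L$ be a
finite connected simplicial 2-complex whose fundamental group is the free
product $G_0*\langle z\rangle$. Let $X$ be the set of edges of $L$, let $Y$ be
the set of its vertices and triangles, and let $\Omega$ be the incidence graph.
Two distinct edges of $L$ share at most one vertex and at most one triangle. So
the 4-cycles of $\Omega$ are exactly the three corner quadrilaterals of each
triangle, and filling them gives a subdivision of $L$.

Given a word $u$ in the generators of $G_0$, form a closed walk representing
$uzu^{-1}z^{-1}$. It is contractible if $u=1$ in $G_0$. Otherwise it has
infinite order, by the normal form for free products. An algorithm for POWER
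SAVING would thus solve the word problem of $G_0$.
\end{proof}

\section{Reduction to Intermediate Basis}
\label{sec:basis}

Vavasis \cite{Vavasis} showed that an exact NMF amounts to a simplex nested
between two polytopes. The next problem retains only the incidences that are
forced where those polytopes touch.

\problem{INTERMEDIATE BASIS} The data are a positive integer $d$ and a finite
list of {\em tests} $(f_j,h_j)$, which are pairs of integer vectors in $\R^k$
with $f_j^Th_j=0$. A {\em solution of size $d$} is a basis of
$\R^k\otimes\R^d$ such that, for every $j$, some subset of the basis spans a
subspace $V_j$ with
$$h_j\otimes\R^d\subset V_j\subset f_j^\perp\otimes\R^d.$$

\vspace{0.1in}
We use two published theorems. Bridson and Wilton \cite{BW} proved that no
algorithm decides, from a finite presentation, whether the group has a
nontrivial finite quotient. Malcev \cite{Malcev} proved that every finitely
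generated group of invertible real matrices is residually finite.

\begin{lemma}
From a finite presentation of a group $\Gamma$ one can compute a finite system
of equations in unknown real $d\times d$ matrices $z_a$ with the following
properties. Each equation is either $\lambda_0I+\sum_a\lambda_az_a=0$ with
integer coefficients, or $z_az_b=z_c$ with $a,b,c$ distinct. If $\Gamma$ has no
nontrivial finite quotient, there is no solution with $d$ odd. Otherwise, for
every sufficiently large odd $d$ there is a solution with all $\|z_a\|\le1$.
\label{lem:eqs}
\end{lemma}

\begin{proof}
Take unknowns $g_i$ and $\bar g_i$ for the generators and their inverses.
Impose $g_i\bar g_i=I$ and the relations of $\Gamma$. With further unknowns
$x,y,p_i$, impose
$$x^2=0,\qquad xy+yx+\sum_ip_i(I-g_i)p_i=I.$$
If $\Gamma$ has no nontrivial finite quotient, Malcev's theorem forces all
$g_i=I$. Then $x^2=0$ and $xy+yx=I$, so the kernel of $x$ equals its range and
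$d$ is even.

Otherwise, for every large odd $d$, the group has an action by $d\times d$
permutation matrices in which some generator $g_i$ moves the last coordinate.
For this $i$ put $p_i=\e_d\e_d^T$, and let the other $p$'s be zero. Put
$x=\e_1\e_2^T+\e_3\e_4^T+\cdots+\e_{d-2}\e_{d-1}^T$ and $y=x^T$. This is a
solution in matrices of norm at most 1.

The required form is obtained by introducing unknowns for the partial products
of each monomial and for copies of unknowns. This preserves the norm bound.
\end{proof}

In what follows, a matrix $Q$ of order $kd$ is regarded as a $k\times k$ array
of $d\times d$ blocks. We write $Q_{:i}$ and $Q_{i:}$ for a block column and a
block row. For $f,h\in\R^k$ we abbreviate $(f^T\otimes I_d)Q$ to $f^TQ$ and
$Q(h\otimes I_d)$ to $Qh$.

\begin{theorem}
From a finite presentation of $\Gamma$ one can compute $k$, a list of tests
$(f_j,h_j)$, and sets $K_j\subset\{1,\ldots,k\}$ with the following properties.

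(a) If $\Gamma$ has no nontrivial finite quotient, then the tests have no
solution of odd size.

(b) Otherwise, for every sufficiently large odd $d$ there is a nonsingular $Q$
of order $kd$ such that all blocks of $Q$ and $Q^{-1}$ have norm at most $2^k$,
and for all $j$,
\begin{equation}
f_j^TQ_{:i}=0\quad(i\in K_j),\qquad (Q^{-1})_{i:}h_j=0\quad(i\notin K_j).
\label{eq:split}
\end{equation}
\label{thm:basis}
\end{theorem}

\begin{proof}
Call a block matrix indexed by a partially ordered set {\em triangular} if its
$(u,v)$ block vanishes unless $u\le v$. Call it {\em unitriangular} if in
addition its diagonal blocks are $I_d$. Both properties pass to inverses.

We first express the system of Lemma~\ref{lem:eqs} as linear conditions on
single block columns of a unitriangular matrix $U$ and on single block rows of
$P=U^{-1}$. Take an index $a$ for each unknown, and an index $\omega$ above all
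of these. For each equation $z_az_b=z_c$ take two new indices $\mu,\nu$ with
$$a<\mu<\nu,\qquad b<\nu,\qquad c<\nu.$$
There are no other comparisons. We call this ordered set the {\em core}.

Identify $z_a$ with $U_{a\omega}=-P_{a\omega}$. Since $U_{\omega\omega}=I$,
each linear equation of the system is a condition on column $\omega$ of $U$.
For each product equation impose
$$P_{a\mu}=P_{a\omega},\quad P_{b\nu}=P_{b\omega},\quad
P_{c\nu}=P_{c\omega},\quad U_{\mu\nu}=U_{b\nu},\quad U_{a\nu}=U_{c\nu},\quad
P_{a\nu}=0.$$
The first five conditions say that $U_{a\mu}=z_a$,
$U_{\mu\nu}=U_{b\nu}=z_b$ and $U_{a\nu}=U_{c\nu}=z_c$. Given these,
$P_{a\nu}=z_az_b-z_c$. Thus the unitriangular $U$ satisfying all conditions
correspond exactly to the solutions of the system, and each block of $U$ is
$0$, $I$ or an unknown. Every condition is either a {\em column condition}
$\phi^TU_{:i}=0$ or a {\em row condition} $P_{i:}\phi=0$, where $\phi$ is an
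integer vector indexed by the core.

For each condition, with its index $i$, introduce a new index $i'$, and put
$\pi(i')=i$. On the core let $\pi$ be the identity. Let $T$ be the set of new
indices from column conditions and $S$ the set of those from row conditions.
Extend the order by
$$u<v\quad\Longleftrightarrow\quad\pi(u)<\pi(v),\ u\notin T,\ v\notin S.$$
Note that $i$ and $i'$ are incomparable. A triangular matrix is block upper
triangular with respect to the partition into $S$, the core and $T$. So the
core part of its inverse is the inverse of its core part.

Let $k$ be the total number of indices. The tests and their sets are as
follows.
$$\begin{array}{l|c|c|c}
 & f & h & K\\ \hline
\mbox{each pair }u\not\le v & \e_u & \e_v & \{l:l\le v\}\\
\mbox{each column condition} & \phi-\phi_i\e_{i'} & \e_i+\e_{i'} & \{i,i'\}\\
\mbox{each row condition} & \e_i+\e_{i'} & \phi-\phi_i\e_{i'} &
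\{l:l\ne i,i'\}
\end{array}$$
In every case $f^Th=0$.

To prove (a), suppose that the tests have a solution of size $d$. Let $L_v$ be
the span of the spaces $\e_l\otimes\R^d$ with $l\le v$, and let $L_v^-$ be the
span of those with $l<v$. By the first group of tests, every basis vector that
occurs in the expansion of an element of $\e_v\otimes\R^d$ lies in $L_v$. Hence
$L_v$ and $L_v^-$ are spanned by basis vectors, and exactly $d$ basis vectors
lie in $L_v\setminus L_v^-$. These sets of $d$ vectors are disjoint for
different $v$. Using them as block columns, we obtain a triangular matrix $Q$
with nonsingular diagonal blocks.

In the test for a column condition, $(Q^{-1})_{i:}h=Q_{ii}^{-1}$. So every
column of $Q_{:i}$ occurs in the expansion of some element of $h\otimes\R^d$,
and must lie in the intermediate subspace. This gives
$0=f^TQ_{:i}=\phi^TQ_{:i}$. In the test for a row condition,
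$f^TQ_{:i}=Q_{ii}$. So no column of $Q_{:i}$ lies in the intermediate subspace,
and $0=(Q^{-1})_{i:}h=(Q^{-1})_{i:}\phi$. These equations survive when each
$Q_{:i}$ is multiplied on the right by $Q_{ii}^{-1}$. The core part of $Q$ is
then a unitriangular matrix satisfying all conditions. Now (a) follows from
Lemma~\ref{lem:eqs}.

To prove (b), let $U$ come from a solution of the system with norms at most 1.
Define a unitriangular $Q$ by
$$Q_{uv}=\sigma_u\sigma_v\,U_{\pi(u)\pi(v)}\qquad(u<v),$$
where $\sigma_u=1$ on the core and $\sigma_u=-1$ elsewhere. A block of $Q^{-1}$
is a signed sum, over at most $2^k$ chains, of products of blocks of $Q$. This
gives the norm bound.

Triangularity gives (\ref{eq:split}) for the first group of tests. For a column
condition, the signs were chosen so that $Qh=h\otimes I_d$. Hence
$(Q^{-1})_{l:}h=0$ for $l\ne i,i'$. Also $f^TQ_{:i}=0$ by the condition itself,
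and $f^TQ_{:i}+f^TQ_{:i'}=(f^Th)I_d=0$. For a row condition we have similarly
$f^TQ=f^TQ^{-1}=f^T\otimes I_d$. Hence $f^TQ_{:l}=0$ for $l\ne i,i'$. Also
$(Q^{-1})_{i:}h=0$ by the condition, and
$(Q^{-1})_{i:}h+(Q^{-1})_{i':}h=0$.
\end{proof}

\section{POWER EXACT NMF is undecidable}
\label{sec:exact}

We must now convert a solution with matrix entries into a nonnegative
factorization with scalar entries. The size $d$ of the solution is not known
when the instance is built, and no extra term may be spent. The following
notion handles both difficulties.

A matrix $C$ is a {\em $(D,\theta)$-cluster} if $C_{xy}=p_x^Tq_y$, where all
$p_x$ and $q_y$ lie in the circular cone
$$\{(t,z)\in\R\times\R^{D-1}: t\ge0,\ \|z\|\le\theta t\}.$$
If $\theta\le D^{-1/2}$, then an orthogonal map taking $\e_1$ to
$D^{-1/2}\one$ takes this cone into the nonnegative orthant. Therefore
\begin{equation}
\theta\le D^{-1/2}\quad\Longrightarrow\quad C\ge0\ \mbox{ and }\
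\rank_+(C)\le D.
\label{eq:thin}
\end{equation}

\begin{lemma}
Let $c\ge9$ be an integer exceeding the total number of rows and columns of a
real matrix $A$, and put $\epsilon=1/(3c)$. Suppose that
\begin{equation}
A_{xy}I_d=\sum_{t=1}^sW_{xt}H_{ty}\qquad\mbox{for all }x,y,
\label{eq:matfac}
\end{equation}
where each $W_{xt}$ and $H_{ty}$ is a nonnegative multiple of a $d\times d$
matrix at distance at most $\epsilon$ from $I_d$. If $C$ is a
$(D,\theta)$-cluster with $cd\mid D$ and $\theta\le\epsilon$, then $A\otimes C$
is a sum of $sc$ matrices that are $(D/c,c\theta)$-clusters.
\label{lem:step}
\end{lemma}

\begin{proof}
By taking $D/d$ diagonal copies, regard $W_{xt}$ and $H_{ty}$ as matrices of
order $D$. Then
$$A_{xy}C_{x'y'}=\sum_{t=1}^s(W_{xt}^Tp_{x'})^T(H_{ty}q_{y'}).$$
Fix $t$. The vector $W_{xt}^Tp_{x'}$ is a nonnegative multiple of a vector
$a_x+z$, where $\|z\|\le2\theta$, the vector $a_x$ does not depend on $x'$, and
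$\|a_x-\e_1\|\le\epsilon$. The vectors $H_{ty}q_{y'}$ have the same form, with
$b_y$ in place of $a_x$.

Choose a $c$-dimensional subspace $L$ containing $\e_1$ and all $a_x$ and
$b_y$. It has an orthonormal basis $o_1,\ldots,o_c$ with $o_l^T\e_1=c^{-1/2}$
for every $l$. Split $L^\perp$ into mutually orthogonal subspaces
$L_1,\ldots,L_c$ of dimension $D/c-1$.

Each vector $a_x+z$ or $b_y+z$ has component at least
$c^{-1/2}-3\epsilon\ge2/c$ along $o_l$. Its projection on $L_l$ has norm at
most $2\theta$. Hence the inner products of the projections on
$\R o_l\oplus L_l$ form a $(D/c,c\theta)$-cluster. Summing over $l$ and $t$
gives $A\otimes C$.
\end{proof}

The next lemma provides a supply of large and narrow clusters from the powers
of one matrix that does not depend on $d$.

\begin{lemma}
Let $c\ge9$ be a power of $3$, let $b=c^6$, and let $B$ be the nonsingular
$b\times b$ matrix
$$B=\one\one^T+b^{-9}\sum_{i=1}^{b-1}\e_i\e_i^T.$$
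If $n\ge1$ and $d\le2^n$ is a power of $3$, then $B^{\otimes n}$ is a sum of
$(D_i,b^{-n})$-clusters such that $c^nd\mid D_i$ for each $i$ and
$\sum_iD_i=b^n$.
\label{lem:supply}
\end{lemma}

\begin{proof}
Put $v_0=\one$ and $v_i=\e_i$ for $1\le i<b$. For a word
$\alpha\in\{0,\ldots,b-1\}^n$, let $|\alpha|$ be its number of nonzero letters,
and let $v_\alpha=v_{\alpha_1}\otimes\cdots\otimes v_{\alpha_n}$. Then
$$B^{\otimes n}=\sum_\alpha b^{-9|\alpha|}v_\alpha v_\alpha^T.$$
We partition the words into groups, each with a leader. Put $D=c^nd$. This is a
power of 3 that is at most $(2c)^n$, so it divides $b^n$.

There are at most $2^nb^{n/3}=(2c^2)^n$ words $\alpha$ with
$0<|\alpha|\le n/3$. In each of them the zeros can be replaced by nonzero
letters in at least $(b-1)^{2n/3}\ge(c^4/2)^n\ge(2c^2)^nD$ ways. We can
therefore greedily make each such $\alpha$ the leader of $D-1$ of its
completions, using no completion twice. All remaining words form one more
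group, led by the zero word. Every group has size divisible by $D$.

If $\alpha$ is a leader and $\beta$ is another member of its group, then
$0\le v_\beta\le v_\alpha$ and $|\beta|\ge|\alpha|+n/3$. The terms of the group
sum to the Gram matrix of the vectors
$p_x=(b^{-9|\beta|/2}v_\beta(x))_\beta$, where $\beta$ runs over the whole
group with the leader first. The other coordinates of $p_x$ together have norm
at most $b^{n/2}b^{-3n/2}=b^{-n}$ times the first. So each group gives a
cluster of the required kind.
\end{proof}

\begin{theorem}
POWER EXACT NMF is undecidable.
\label{thm:exact}
\end{theorem}

\begin{proof}
Given a presentation of $\Gamma$, take the tests $(f_j,h_j)$, $j=1,\ldots,m$,
and the sets $K_j$ from Theorem~\ref{thm:basis}. Let $c\ge9$ be a power of 3
exceeding $2(m+2k)$. Let $\Lambda$ be $3c\,2^k$ times the largest of 1 and the
1-norms of all $f_j$ and $h_j$. Define $W_0$ and $H_0$ by listing vectors in
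$\R^k\oplus\R^k$, with $j=1,\ldots,m$ and $i=1,\ldots,k$:
$$\begin{array}{llll}
\mbox{rows of $W_0$:} & (f_j,\Lambda(\one-\one_{K_j})), &
(\e_i,\Lambda\one), & (0,\e_i);\\
\mbox{columns of $H_0$:} & (h_j,\Lambda\one_{K_j}), &
(\e_i,\Lambda\one), & (0,\e_i).
\end{array}$$
Both matrices have rank $2k$, and hence so does $A=W_0H_0$. With $b$ and $B$ as
in Lemma~\ref{lem:supply}, form the integer matrix
$$\hat A=(A\oplus[1])\otimes b^9B.$$
We claim that $\Gamma$ has a nontrivial finite quotient if and only if $\hat A$
is nonnegative and is a yes-instance. Nonnegativity can be checked, so the
theorem will follow from that of Bridson and Wilton. Observe that, up to a
positive scalar, $\hat A^{\otimes n}$ is the direct sum of $\binom nl$ copies
of $A^{\otimes l}\otimes B^{\otimes n}$ for $l=0,\ldots,n$.

Suppose that $\Gamma$ has a nontrivial finite quotient. Take $Q$ from
Theorem~\ref{thm:basis}(b), with $d$ a power of 3. For a row $x=(f,\beta)$ of
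$W_0$ and a column $y=(h,\gamma)$ of $H_0$, we have
$A_{xy}=\beta^T\gamma+f^Th$, and therefore
$$A_{xy}I_d=\sum_{i=1}^k\sum_{\sigma=\pm1}\frac12
\bigl(\beta_iI_d+\sigma f^TQ_{:i}\bigr)
\bigl(\gamma_iI_d+\sigma(Q^{-1})_{i:}h\bigr).$$
By (\ref{eq:split}) and the choice of $\Lambda$,
$$\|f^TQ_{:i}\|\le\beta_i/(3c),\qquad\|(Q^{-1})_{i:}h\|\le\gamma_i/(3c).$$
Thus (\ref{eq:matfac}) holds with $s=2k$.

Take any $n\ge1$ with $2^n\ge d$, and any $l\le n$. Decompose $B^{\otimes n}$
by Lemma~\ref{lem:supply}, and apply Lemma~\ref{lem:step} to all clusters $l$
times in succession. The divisibility hypothesis holds at each stage because
$c^nd\mid D_i$. The parameter $\theta$ never exceeds
$c^nb^{-n}\le b^{-n/2}\le1/(3c)$. We obtain $A^{\otimes l}\otimes B^{\otimes n}$
as a sum of clusters whose dimensions are at most $b^n$ and add up to
$(2k)^lb^n$. By (\ref{eq:thin}), this matrix is nonnegative and has nonnegative
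rank at most $(2k)^lb^n$, which is its rank. The case $l=1$ shows that
$A\ge0$. Hence $\hat A$ is nonnegative, and $\hat A^{\otimes n}$ has an exact
NMF for all sufficiently large $n$.

Conversely, suppose that $\hat A$ is nonnegative and that $\hat A^{\otimes n}$
has an exact NMF. Then so does its direct summand
$$A\otimes B^{\otimes n}=(W_0\otimes I_d)(H_0\otimes B^{\otimes n}),$$
where now $d=b^n$ is odd. Two factorizations with inner dimension equal to the
rank differ by a change of basis, as in \cite[Theorem~1]{Vavasis}. So there is
a nonsingular $F$ of order $2kd$ with
\begin{equation}
(W_0\otimes I_d)F\ge0,\qquad F^{-1}(H_0\otimes B^{\otimes n})\ge0.
\label{eq:P1}
\end{equation}

Let $W_j$ consist of the row of $W_0$ belonging to test $j$ and the rows
$(0,\e_i)$ with $i\notin K_j$. Let $H_j$ consist of the column of $H_0$
belonging to test $j$ and the columns $(0,\e_i)$ with $i\in K_j$. Writing $E_j$
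for the span of the $\e_i$ with $i\in K_j$, we have
$$\range(H_j)=\R h_j\oplus E_j\ \subset\ f_j^\perp\oplus E_j=\ker W_j.$$
Let $\hat V_j$ be the span of those columns of $F$ that are annihilated by
$W_j\otimes I_d$. The matrices $(W_j\otimes I_d)F$ and
$F^{-1}(H_j\otimes B^{\otimes n})$ are nonnegative by (\ref{eq:P1}), and their
product is zero. So the expansion of a column of $H_j\otimes B^{\otimes n}$ in
the basis $F$ uses only columns in $\hat V_j$. Since $B$ is nonsingular,
$$(\R h_j\oplus E_j)\otimes\R^d\subset\hat V_j
\subset(f_j^\perp\oplus E_j)\otimes\R^d.$$
The two bounds have the same second summand. It follows that
$$\hat V_j=V_j\oplus(E_j\otimes\R^d),\qquad
h_j\otimes\R^d\subset V_j\subset f_j^\perp\otimes\R^d.$$

Regard a vector space with $m$ distinguished subspaces as a system. The basis
$F$ decomposes the system $(\hat V_j)_j$ into one-dimensional systems, and
$(V_j)_j$ is a direct summand of it. By the Krull--Schmidt theorem, the
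indecomposable summands of a finite-dimensional system are unique up to
isomorphism. Hence $(V_j)_j$ is also a direct sum of one-dimensional systems.
In other words, $\R^k\otimes\R^d$ has a basis such that each $V_j$ is spanned
by a subset of it. This is a solution of the tests of odd size. By
Theorem~\ref{thm:basis}(a), $\Gamma$ has a nontrivial finite quotient.
\end{proof}

\section{Consequences}
\label{sec:cons}

The two undecidability theorems rule out both of the usual ways of handling
Kronecker powers, namely stopping at a fixed power and finding a
finite-dimensional formula.

\begin{theorem}
(a) No algorithm decides whether $\rank_+(A^{\otimes n})=\rank_+(A)^n$ for all
$n$, even for square nonnegative integer matrices of corank one.

(b) For the yes-instances of POWER SAVING, and for those of POWER EXACT NMF,
the least successful $n$ is not bounded by any computable function of the input
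length.

(c) No algorithm produces, for each $r$, a first-order formula over the ordered
field of real numbers, with rational coefficients, that defines $\widetilde R$
on nonnegative $r\times r$ matrices.
\end{theorem}

\begin{proof}
For (a), take an instance of POWER SAVING and compute $\rank_+(A)$ by
\cite{CR}. If it is less than $r$, the answer is yes. Otherwise the answer is
yes exactly when multiplicativity fails for some $n$. For (b), a computable
bound would reduce either problem to finitely many computations of nonnegative
rank. For (c), such formulas together with Tarski's decision procedure for the
real field would decide whether $\widetilde R(A)<r$.
\end{proof}

Part (c) excludes, for example, any effectively given family of linear,
semidefinite or polynomial optimization problems, with data semialgebraic in
the entries of $A$, whose optimal value is $\widetilde R(A)$.

Three questions are not settled by these proofs. The saving in
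Theorem~\ref{thm:saving} may be extremely small, so we do not exclude an
algorithm that approximates $\widetilde R(A)$ to a prescribed accuracy.
Theorem~\ref{thm:exact} concerns equality at a finite power, and does not
determine whether $\widetilde R(A)=\rank(A)$ is decidable. Finally, both
reductions depend on zero entries, so the case of strictly positive matrices
remains open.

\end{document}
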